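# The Banker's Bound Is Tight: Minimax Regret for Delayed Bandit Learning under Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Banker Online Mirror Descent (`Banker-OMD`; Huang, Dai and Huang, 2023) handles delayed bandit feedback using only a conditional second-moment bound on the losses. We determine how far its guarantees can be improved under that hypothesis.

First, for *every* probability law of the delay sequence, the optimally tuned `Banker-OMD` bound equals the two-armed minimax regret up to a universal constant. With $K$ arms and $T$ rounds, the minimax regret is $\sqrt{KT}$ plus this same quantity, up to a factor $\mathcal O(\log K)$.

Second, the logarithm in the framework's $\sqrt{D\log D}$ dependence on the total delay $D$ is necessary for *every algorithm*, although it is known to be removable for bounded losses.

Third, for non-negative losses with bounded $\alpha$-th moments, we find the minimax regret up to universal constants for all $\alpha>1$, $K\le T$ and $D$. The logarithm marks a phase transition at $\alpha=2$. The matching upper bounds come from a new algorithm, `Collateral-FTRL`.

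## 1 Introduction

In a delayed adversarial multi-armed bandit (MAB), an agent repeatedly pulls one of $K$ arms and learns the loss of each pull some rounds later. For losses in $[0,1]$, the optimal regret is of order $\sqrt{KT}+\sqrt{D\log K}$ (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020).

Huang et al. (2023) proposed `Banker-OMD` as a general way to make mirror descent tolerate delays. Each round borrows an *action scale* $\sigma_t$ from a bank and returns it when its feedback arrives. Under a regularity condition with constants $C_1,C_2$, the regret is at most
$$C_1\,\mathbb E[\text{largest amount ever on loan}]+C_2\,\mathbb E\sum_t\sigma_t^{-1}.$$
Tuning the scales gives $\mathcal O(\sqrt{C_1C_2}(\sqrt T+\sqrt{D\log D}))$, which for MABs is $\mathcal O(\sqrt{KT}+\sqrt{KD\log D})$.

Next to the bounded case, this has an extra $\sqrt{\log D}$, and it has $K$ in place of $\log K$. The comparison is not entirely fair, however. Regularity is a second-moment condition, so `Banker-OMD` also works when losses are occasionally huge and the huge ones are the slowest to be reported. This suggests the following question:

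***Which parts of the Banker-OMD bound are slack, and which are forced by the generality of its hypothesis?***

We show that only the dependence on $K$ is slack.

### 1.1 Our Contribution

**A matching adversary for every delay law (Section 4).** Let $\mathfrak B(\mu)$ be the bound above, with $C_1=C_2=1$ and the best scales, when the delay sequence has law $\mu$. We turn the dual of this tuning problem into an adversary that forces regret $\mathfrak B(\mu)/28$ on every algorithm. With two arms, `Banker-OMD` guarantees $2\mathfrak B(\mu)$. The law $\mu$ need not be stationary or independent across rounds.

**The logarithm is necessary (Section 5).** For $T\le D\le T^{2-\epsilon}$, every algorithm suffers $\Omega(\sqrt{\epsilon D\log D})$ regret. This holds with two arms, full-information feedback, and oblivious arm-independent delays.

**The exact rates (Sections 6–8).** `Collateral-FTRL` has regret $\mathcal O(\log K)\cdot(\sqrt{KT}+\mathfrak B(\mu))$ for every $\mu$. It also matches our lower bounds in terms of $D$. For fixed $\alpha$, $K\le T$ and $D\ln K\le T^2$, the minimax regret has the following order.

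| Bounded moment | Minimax regret |
|---|---|
| $\alpha>2$ | $\sqrt{KT}+\sqrt{D\ln K}$ |
| $\alpha=2$ | $\sqrt{KT}+\sqrt{D\ln K\cdot\ln\frac{eT^2}{D\ln K}}$ |
| $1<\alpha<2$ | $K^{1-1/\alpha}T^{1/\alpha}+T^{2/\alpha-1}(D\ln K)^{1-1/\alpha}$ |

At $\alpha=2$, our hard instances satisfy the regularity hypothesis of Huang et al. Their losses are not confined to $[0,1]$, and by the result of Zimmert and Seldin, no instance that forces the logarithm could be.

### 1.2 Related Work

The closest work on the logarithm is by Esposito et al. (2026). For online convex optimization with bounded gradients, they remove it with a method inspired by `Banker-OMD`. They also show that the BOLD reduction of Joulani et al. (2013), with a specified base learner, loses a square-root logarithmic factor. That lower bound concerns one family of algorithms, whereas ours concerns all algorithms.

For bounded losses, Masoudian et al. (2022) prove lower bounds for deterministic variable delays by grouping rounds into buckets. Qiao and Wu (2026) treat arbitrary fixed batch structures. Van der Hoeven and Cesa-Bianchi (2022) study adversarial bandits with arm-dependent delays.

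Hiding an arm's quality in its late feedback is a known device for stochastic bandits with reward-dependent delays (Manegueu et al., 2020; Lancewicki et al., 2021; Schlisselberg et al., 2026). Rare large losses are the standard hard instances for non-delayed heavy-tailed bandits (Bubeck et al., 2013). Section 5 combines the two across many time scales. We know of no earlier minimax characterization when losses have only bounded moments and may be correlated with their delays.

Our algorithm uses four existing ingredients: the hybrid regularizer of Zimmert and Seldin (2020), the $1/\alpha$-Tsallis entropy for heavy tails (Huang et al., 2022), a running-maximum form of the delay-adapted estimator of Jin et al. (2022), and, for $\alpha>2$, an importance-weighted form of the *congestion* of Esposito et al. (2026).

## 2 Problem Setup: Delayed Adversarial MAB with Bounded Moments

**Notations.** We write $[n]=\{1,\dots,n\}$, $\triangle^{[n]}$ for the simplex, $\mathbf 1_i$ for its $i$-th vertex, and $z_+=\max\{z,0\}$.

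There are $K$ arms and $T$ rounds, with $2\le K\le T$. An *environment* is the law of a table of losses $l_{t,a}\ge0$ and delays $\delta_{t,a}\in\{0,\dots,T-t\}$. The table is drawn before the game, independently of the agent's randomness.

In round $t$ the agent chooses $x_t\in\triangle^{[K]}$ and draws $A_t\sim x_t$ with fresh randomness. Write $\ell_t=l_{t,A_t}$ and $d_t=\delta_{t,A_t}$. The pair $(t,\ell_t)$ arrives at the end of round $t+d_t$. The choice of $x_t$ may depend on $\mathcal F_{t-1}$, which is generated by the earlier actions, the feedback received so far, and its arrival times. The pseudo-regret is
$$\mathfrak R_T=\max_{i\in[K]}\mathbb E\sum_{t=1}^T(\ell_t-l_{t,i}).$$

**Definition 2.1.** For $\alpha>1$, an environment is *$\alpha$-admissible* if, under every algorithm, $\mathbb E[l_{t,a}^\alpha\mid\mathcal F_{t-1}]\le1$ for all $t$ and $a$.

Round $s$ is *pending* during $I_s=\{s,\dots,s+d_s\}$. The set of rounds pending at $t$ is $P_t=\{s:t\in I_s\}$. It contains $t$ and is known at the start of round $t$. Delays are *arm-independent* if $\delta_{t,a}$ does not depend on $a$.

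We study two minimax values.

- $\mathfrak R^*_K(\mu)$ is the minimax regret over 2-admissible environments with arm-independent delays in which $(d_1,\dots,d_T)$ has a given law $\mu$.
- $\mathfrak R^*_{K,\alpha}(T,D)$ is the infimum, over algorithms, of the worst regret among $\alpha$-admissible environments in which that algorithm has $\mathbb E\sum_td_t\le D$.

## 3 The `Banker-OMD` Guarantee

Let $\mathcal G_t$ be generated by $P_1,\dots,P_t$. A *scale rule* is a sequence of positive $\mathcal G_t$-measurable variables $\sigma_t$. The amount on loan in round $t$ is $S_t=\sum_{s\in P_t}\sigma_s$. The total investment of `Banker-OMD` equals $\max_tS_t$ (Huang et al., 2023, Lemma 4.5 and its proof).

A regularizer is $(C_1,C_2)$-*regular* if its Bregman radius is at most $C_1$ and its one-step stability term has conditional expectation at most $C_2/\sigma_t$. In that case, their Corollary 4.3 states that
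$$\mathfrak R_T\le C_1\,\mathbb E\max_tS_t+C_2\,\mathbb E\sum_t\sigma_t^{-1}.\tag{1}$$
The infimum of the right side over scale rules is $\sqrt{C_1C_2}\,\mathfrak B(\mu)$, where
$$\mathfrak B(\mu)=\inf_\sigma\ \mathbb E_\mu\Big[\max_tS_t+\sum_t\sigma_t^{-1}\Big].\tag{2}$$

For the $\frac12$-Tsallis entropy, the radius is at most $2\sqrt K$. For any non-negative loss, the stability term is at most $\ell_t^2x_{t,A_t}^{-1/2}/\sigma_t$ (their Lemma C.2). This regularizer is therefore $(2\sqrt K,\sqrt K)$-regular in every 2-admissible environment, and
$$\mathfrak R^*_K(\mu)\le\sqrt{2K}\,\mathfrak B(\mu).\tag{3}$$

## 4 A Matching Adversary for Every Delay Law

### 4.1 High-Level Ideas

The maximum in (2) is a maximum over probability vectors $\nu$ on the rounds. Exchanging it with the infimum gives the following dual formula.

**Lemma 4.1.** Let $\nu$ range over all maps from delay sequences to $\triangle^{[T]}$. Then
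$$\mathfrak B(\mu)=2\max_\nu\ \mathbb E\sum_t\sqrt{\pi_t},\qquad\text{where }\pi_t=\mathbb E\Big[\sum_{j\in I_t}\nu_j\Bigm|\mathcal G_t\Big].$$

We read the optimal $\nu$ as a schedule for creating randomness. In round $j$ the adversary tosses a centered coin of variance $\mathbb E[\nu_j\mid\mathcal G_j]$. The loss difference between the arms in round $t$ is the normalized sum of the coins tossed *while $t$ is pending*.

Feedback that has already arrived involves only earlier coins, so the agent cannot predict this difference. Yet rounds that are pending together share coins, so their differences reinforce one another. Because the delays are random, the total variance of the coins is bounded only in conditional expectation. This is a BMO condition, and Fefferman's inequality lets us use it without losing a logarithm.

### 4.2 Formal Statement

**Theorem 4.2 (Main Theorem).** For every law $\mu$ of the delay sequence,
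$$\mathfrak R^*_K(\mu)\ge\mathfrak B(\mu)/28.$$
This remains true if the whole vector $l_t$ is revealed at the end of round $t+d_t$. In particular, by (3),
$$\mathfrak B(\mu)/28\le\mathfrak R^*_2(\mu)\le2\,\mathfrak B(\mu).$$

The proofs are in Appendix A.

**Remark 4.3.** Multiplying the regularizer by $\lambda$ and the losses by $L$ turns $(C_1,C_2)$ into $(\lambda C_1,L^2C_2/\lambda)$ and multiplies the regret by $L$. Hence, for every $C_1$, $C_2$ and $\mu$, no algorithm that assumes only regularity can beat the optimized bound (1) by more than a factor of 56.

## 5 The Logarithm Is Necessary

### 5.1 High-Level Ideas

Take two arms and $\alpha=2$, and consider a round followed by $u$ more rounds. With probability $p_u$, give the worse arm a loss of $p_u^{-1/2}$ and withhold the feedback of both arms until the end. The agent learns nothing about which arm is worse.

Such a round contributes about $\sqrt{p_u}$ to the regret and $up_u$ to the expected delay. For $p_u=\min\{1,h^2/u^2\}$, both sums are harmonic. The regret is about $h\ln(T/h)$ and the delay is $D\approx h^2\ln(T/h)$, so the regret is about $\sqrt{D\ln(T/h)}$. With $K$ arms we use the standard device of playing one phase for each bit of the best arm's name.

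### 5.2 Formal Statement

Define
$$J_\alpha(r)=1+\int_1^rv^{1-\alpha}\,dv,\qquad\Phi_\alpha(T,Q)=\min_{r\ge1}\Big\{\frac Tr\,J_\alpha(r)+\frac{rQ}T\Big\}.$$
For $0<Q\le T^2$, and up to factors depending only on $\alpha$,
$$\Phi_\alpha(T,Q)\asymp\begin{cases}\sqrt Q&\alpha>2,\\ \sqrt{Q\ln(eT^2/Q)}&\alpha=2,\\ T^{2/\alpha-1}Q^{1-1/\alpha}&1<\alpha<2.\end{cases}\tag{4}$$

**Theorem 5.1.** Let $\alpha>1$ and $D>0$. For every algorithm, even one with delayed full-information feedback, there is an $\alpha$-admissible environment in which
$$\mathfrak R_T\ge\tfrac1{40}\min\{T,\ \Phi_\alpha(T,D\ln K)\}.$$
Its delays are arm-independent. They satisfy $\mathbb E\sum_td_t\le D$, and $\sum_td_t\le(D+T)/2$ surely.

Appendix B proves the theorem and (4).

**Corollary 5.2.** Let $K=2$, $0<\epsilon\le1$ and $T\le D\le T^{2-\epsilon}$.

1. Every algorithm has regret $\Omega(\sqrt{\epsilon D\log D})$ in some 2-admissible environment whose total delay never exceeds $D$.
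2. For every scale rule, some deterministic delay sequence with total at most $D$ has $\max_tS_t+\sum_t\sigma_t^{-1}=\Omega(\sqrt{\epsilon D\log D})$.

*Proof.* Part 1 follows from Theorem 5.1, (4) and $T^2/D\ge D^{\epsilon/2}$. For part 2, apply part 1 to `Banker-OMD` with the Tsallis regularizer and the given rule. By (1), the claim holds in expectation over the delays, and hence for some realization. ∎

Part 1 shows that the main theorem of Huang et al. (their Theorem 4.6) is tight under its hypothesis, including the logarithm. Part 2 does not involve the losses. So even for losses in $[0,1]$, no tuning based on the observed delays removes the logarithm from (1).

## 6 `Collateral-FTRL`: Separating the Delay from $\sqrt K$

### 6.1 High-Level Design Ideas

A pending pull in `Banker-OMD` ties up savings in all $K$ coordinates, although its loss concerns only one arm. Our algorithm charges that arm alone.

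Suppose arm $a$ was pulled with probability $m$. Once its loss $\ell$ arrives, it contributes $\ell\,(x_a/m-1)$ to a follow-the-regularized-leader (FTRL) objective. For any $c\ge0$,
$$\ell\Big(\frac{x_a}m-1\Big)\ \ge\ -\frac c2\Big(1-\frac{x_a}m\Big)_+^2-\min\Big\{\ell,\frac{\ell^2}c\Big\},\tag{5}$$
where the minimum is $\ell$ if $c=0$.

The first term on the right does not involve $\ell$, so it can stand in for the loss while we wait. It is concave, so it uses up some of the regularizer's curvature in coordinate $a$. We call $c$ the *collateral* of the pull. The only constraint is that the objective must stay convex.

### 6.2 Formal Algorithm

For $q\in[\frac12,1)$, $\beta_t\ge0$ and $\gamma_t>0$, let
$$\Psi_t(x)=\beta_t\Big(\ln K+\sum_ax_a\ln x_a\Big)+\frac{\gamma_t}{q(1-q)}\Big(K^{1-q}-\sum_ax_a^q\Big).$$
Both brackets are non-negative on the simplex.

**Algorithm 1 (`Collateral-FTRL`).** In each round $t$:

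1. If $t>1$, choose $\beta_t\ge\beta_{t-1}$, $\gamma_t\ge\gamma_{t-1}$, and $c_{s,t}\in[0,c_{s,t-1}]$ for each $s\in P_t\setminus\{t\}$.
2. Let $x_t$ minimize over $\triangle^{[K]}$ the function
$$F_t(x)=\Psi_t(x)+\sum_{s:\,s+d_s<t}\ell_s\Big(\frac{x_{A_s}}{m_s}-1\Big)-\sum_{s\in P_t\setminus\{t\}}\frac{c_{s,t}}2\Big(1-\frac{x_{A_s}}{m_{s,t-1}}\Big)_+^2.$$
3. Pull $A_t\sim x_t$. Set $m_{s,t}=\max_{s\le j\le t}x_{j,A_s}$ for each $s\in P_t$, and choose $c_{t,t}\ge0$.
4. For each feedback $(s,\ell_s)$ that arrives, record $m_s=m_{s,t}$ and $c_s=c_{s,t}$.

**Theorem 6.1.** Suppose that, for all $t$, $a$ and $y\in(0,1]$,
$$\sum_{s\in P_t:\ A_s=a,\ m_{s,t}\ge y}\frac{c_{s,t}}{m_{s,t}}\le\beta_t+\gamma_ty^{q-1}.\tag{6}$$
Let $\mathrm{cost}_t=\min\{\ell_t,\ell_t^2/c_t\}$. Then
$$\mathfrak R_T\le\mathbb E\Big[\beta_T\ln K+\frac{\gamma_TK^{1-q}}{q(1-q)}+\sum_t\mathrm{cost}_t\Big].$$

Appendix C proves this theorem and gives the tunings for the next two sections.

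## 7 Application I: Every Delay Law with $K$ Arms

Any scale rule can serve as a collateral rule, provided $\sigma_t$ is discounted when the pulled arm already has a large backlog. This replaces the factor $\sqrt K$ on the delay cost in (3) by $\ln K$.

**Theorem 7.1.** For every law $\mu$,
$$\tfrac1{48}\big(\sqrt{KT}+\mathfrak B(\mu)\big)\le\mathfrak R^*_K(\mu)\le11\ln K\cdot\big(\sqrt{KT}+\mathfrak B(\mu)\big).$$

**Remark 7.2.** Some growth in $K$ is needed on the right. A constant delay $d$ has $\mathfrak B\le2\sqrt{(d+1)T}$, and for large $T$ it forces regret $\Omega(\sqrt{dT\log K})$ (Cesa-Bianchi et al., 2016).

## 8 Application II: Minimax Regret in the Total Delay

The upper bounds in this section allow arm-dependent delays, and $D$ counts only the delays of the arms actually pulled.

**Theorem 8.1.** Let $\alpha>1$, $D>0$ and $q=1/\min\{\alpha,2\}$. Put
$$R=\min\big\{T,\ K^{1-q}T^q+\Phi_\alpha(T,D\ln K)\big\}.$$
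Then $R/60\le\mathfrak R^*_{K,\alpha}(T,D)\le8R$.

With (4), this gives the table in Section 1.1. The constants do not depend on $\alpha$, so the theorem also describes the crossover near $\alpha=2$.

The tuning behind Theorem 8.1 uses $T$ and $D$, while `Banker-OMD` needs neither. The next result removes this difference.

**Corollary 8.2.** There is a tuning that uses neither $T$ nor $D$ and satisfies
$$\mathfrak R_T\le6\sqrt{KT}+6\sqrt{D\ln K\ln(e+D)}$$
in every 2-admissible environment with $\mathbb E\sum_td_t\le D$.

Theorem 8.1 shows that any moment above the second removes the logarithm. So does removing the correlation between losses and delays.

**Corollary 8.3.** There is a tuning with $\mathfrak R_T=\mathcal O(\sqrt{KT}+\sqrt{D\ln K})$ in every 2-admissible environment that has a deterministic delay table, independent loss vectors $l_1,\dots,l_T$, and $\mathbb E\sum_td_t\le D$.

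## 9 Conclusion and Future Directions

Under a second-moment hypothesis, the quantity that `Banker-OMD` minimizes is the true cost of delay, for every delay law. Its $\sqrt{KD\log D}$ term can be lowered to $\sqrt{D\log K\log D}$. For $T\le D\le T^{2-\epsilon}$, it can be lowered no further.

Three questions remain. The first is whether the factor $\ln K$ in Theorem 7.1 can be reduced to $\sqrt{\ln K}$. The second is what replaces $\mathfrak B(\mu)$ when $\alpha\ne2$. The third concerns signed losses, to which our lower bounds apply but our upper bounds do not.

# Supplementary Materials

## A Technical Details for Section 4

### A.1 Proof of Lemma 4.1

There are finitely many delay sequences. Hence the maps $\nu$ form a compact convex set and the scale rules form a convex set, both in finite dimension. Let
$$\Gamma(\sigma,\nu)=\mathbb E\Big[\sum_j\nu_jS_j+\sum_t\sigma_t^{-1}\Big]=\mathbb E\sum_t\big(\sigma_t\pi_t+\sigma_t^{-1}\big).$$
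The second equality exchanges the two sums and conditions on $\mathcal G_t$.

We have $\mathfrak B(\mu)=\inf_\sigma\max_\nu\Gamma$. The function $\Gamma$ is continuous, convex in $\sigma$ and affine in $\nu$. By the minimax theorem (Sion, 1958), $\mathfrak B(\mu)=\max_\nu\inf_\sigma\Gamma$. On each atom of $\mathcal G_t$, the infimum of $\sigma_t\pi_t+\sigma_t^{-1}$ is $2\sqrt{\pi_t}$. ∎

### A.2 Proof of Theorem 4.2

**Step 1: the construction.** Fix an optimal $\nu$ in Lemma 4.1 and put $v_j=\mathbb E[\nu_j\mid\mathcal G_j]$. For $j\ge t$, the event $\{j\in I_t\}$ lies in $\mathcal G_j$. Therefore
$$\mathbb E\Big[\sum_{j\in I_t}v_j\Bigm|\mathcal G_t\Big]=\pi_t,\qquad\mathbb E\Big[\sum_{j\ge t}v_j\Bigm|\mathcal G_t\Big]\le1.\tag{7}$$
Set $\sigma_t=\pi_t^{-1/2}$ if $\pi_t>0$ and $\sigma_t=0$ otherwise, and keep the notation $S_j=\sum_{t\in P_j}\sigma_t$. By (7),
$$\mathbb E\sum_jv_jS_j=\mathbb E\sum_t\sigma_t\pi_t=\mathfrak B(\mu)/2.\tag{8}$$

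Under a reference measure $\mathbb P$, let the delays have law $\mu$. Let $\xi_1,\dots,\xi_T$ be uniform signs, independent of one another, of the delays and of the agent's random seed. Define
$$X_t=\sigma_t\sum_{j\in I_t}\sqrt{v_j}\,\xi_j,\qquad X=\sum_tX_t=\sum_j\sqrt{v_j}\,S_j\,\xi_j.$$
Put $\varepsilon_1=1$ and $\varepsilon_a=-1$ for $a\ge2$. The losses are
$$l_{t,a}=\frac{|X_t|+\varepsilon_aX_t}{2\sqrt3}\in\big[0,\ |X_t|/\sqrt3\big].$$

Let $\mathcal H_t$ be generated by $\mathcal G_t$, the signs $\xi_1,\dots,\xi_{t-1}$ and the seed. If the feedback of round $s$ arrives before round $t$, then $I_s\subseteq[t-1]$, so $X_s$ is determined by $\mathcal H_t$. Thus $A_t$ is $\mathcal H_t$-measurable and $\mathcal F_{t-1}\subseteq\mathcal H_t$, even with full information.

Condition first on $\mathcal H_t$ together with all the delays, and then use (7). This gives
$$\mathbb E[X_t\mid\mathcal H_t]=0,\qquad\mathbb E[X_t^2\mid\mathcal H_t]=\sigma_t^2\pi_t\le1.\tag{9}$$

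**Step 2: $\mathbb E|X|\ge\mathfrak B(\mu)/4$.** We follow the classical proof of Fefferman's inequality for martingales (see Garsia, 1973). Let $U_j=(\sum_{i\le j}v_iS_i^2)^{1/2}$, which is $\mathcal G_j$-measurable. Indices with $U_j=0$ have $v_jS_j=0$ and are omitted from the first sum below. We have
$$\sum_j\frac{v_jS_j^2}{U_j}=\sum_j\frac{U_j^2-U_{j-1}^2}{U_j}\le2U_T.$$
By the second part of (7), we also have
$$\mathbb E\sum_jv_jU_j=\mathbb E\sum_i(U_i-U_{i-1})\,\mathbb E\Big[\sum_{j\ge i}v_j\Bigm|\mathcal G_i\Big]\le\mathbb EU_T.$$
Cauchy–Schwarz now gives $\mathbb E\sum_jv_jS_j\le\sqrt2\,\mathbb EU_T$.

Khinchin's inequality states that $\mathbb E|\sum_jz_j\xi_j|\ge\|z\|_2/\sqrt2$ for every real vector $z$ (Szarek, 1976). Applied conditionally on the delays, it gives $\mathbb E|X|\ge\mathbb EU_T/\sqrt2$. Combining these bounds with (8) proves the claim.

**Step 3: fixing the best arm.** Let $Y=\operatorname{sign}(X)$, with $\operatorname{sign}(0)=0$. For $\theta\in\{\pm1\}$, let $\mathbb P_\theta$ have density $1-\theta Y/2$ with respect to $\mathbb P$.

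By symmetry, $Y$ has mean zero given the delays. So $\mathbb P_\theta$ is a probability measure under which the delays still have law $\mu$. The density does not involve the seed, so the seed remains independent of the table. The density lies in $[\frac12,\frac32]$, so (9) gives $\mathbb E_\theta[X_t^2\mid\mathcal H_t]\le3$. Both environments are therefore 2-admissible.

Under $\mathbb P_\theta$, compare the agent with an arm $a$ that has $\varepsilon_a=\theta$. The average of the two regrets is at least
$$\frac1{2\sqrt3}\cdot\frac12\sum_{\theta=\pm1}\mathbb E\Big[\Big(1-\frac{\theta Y}2\Big)\Big(\sum_t\varepsilon_{A_t}X_t-\theta X\Big)\Big]=\frac1{2\sqrt3}\Big(\mathbb E\sum_t\varepsilon_{A_t}X_t+\frac{\mathbb E|X|}2\Big).$$
The first expectation on the right vanishes by (9). By Step 2, the average is at least $\mathfrak B(\mu)/(16\sqrt3)\ge\mathfrak B(\mu)/28$. ∎

## B Technical Details for Section 5

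### B.1 Proof of Theorem 5.1

**Parameters.** Let $n=\lfloor\log_2K\rfloor$ and $N=\lceil T/(2n)\rceil$. Then $\frac12\ln K\le n\le T/2$ and $T/2\le nN\le T$. For $h\in(0,N]$, put
$$p_0=1,\qquad p_u=\min\{1,(h/u)^\alpha\}\quad(u\ge1),\qquad Z(h)=\sum_{u=0}^{N-1}p_u^{1-1/\alpha}.$$
The function $nhZ(h)$ increases continuously from $0$ to $nN^2$. Choose $h$ with $nhZ(h)=D/4$, or take $h=N$ if $nN^2<D/4$. Write $Z=Z(h)$.

**The environments.** Label each arm $a$ with a string $e(a)\in\{0,1\}^n$, using every string at least once. Fix $\theta\in\{0,1\}^n$, and split the first $nN$ rounds into $n$ phases of length $N$.

Consider a round $t$ of phase $j$ that is followed by $u$ more rounds of that phase. Toss an independent coin with heads probability $p_u$. If it shows heads and $\sum_{s<t}d_s\le D/2$, set
$$d_t=u,\qquad l_{t,a}=p_u^{-1/\alpha}\,\mathbb 1[e_j(a)\ne\theta_j].$$
In all other cases, including rounds after $nN$, set $d_t=0$ and $l_t=0$. The coin is independent of $\mathcal F_{t-1}$, so the environment is $\alpha$-admissible.

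**Total delay.** Surely $\sum_td_t\le D/2+N-1\le(D+T)/2$. Since $up_u^{1/\alpha}\le h$, we also have
$$\mathbb E\sum_td_t\le n\sum_{u<N}up_u\le nhZ\le D/4.$$
By Markov's inequality, the condition $\sum_{s<t}d_s\le D/2$ holds with probability at least $\frac12$ for each $t$. It is independent of the coin of round $t$.

**Regret.** Draw $\theta$ uniformly. Every loss that depends on $\theta_j$ arrives at the end of phase $j$. So for $t$ in that phase, $\theta_j$ is independent of the pair consisting of $A_t$ and all the coins. Hence $\mathbb E\ell_t\ge\frac14p_u^{1-1/\alpha}$. An arm labelled $\theta$ has zero loss, so some $\theta$ gives regret at least $nZ/4$.

If $h=N$, this is $nN/4\ge T/8$. Otherwise, put $r=N/h$. Comparing $Z$ with an integral gives
$$nZ\ge n\int_0^N\min\{1,(h/u)^{\alpha-1}\}\,du=nhJ_\alpha(r)\ge\frac{T}{2r}J_\alpha(r).$$
By the choice of $h$,
$$nZ=\frac{rD}{4N}\ge\frac{rD\ln K}{8T}.$$
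Thus $\Phi_\alpha(T,D\ln K)\le10nZ$, and the regret is at least $\Phi_\alpha(T,D\ln K)/40$. ∎

### B.2 Proof of (4)

For $\alpha>2$ we have $1\le J_\alpha\le1+1/(\alpha-2)$. For $\alpha=2$ we have $J_2(r)=1+\ln r$. For $\alpha<2$ we have $r^{2-\alpha}\le J_\alpha(r)\le r^{2-\alpha}/(2-\alpha)$.

The first term in the definition of $\Phi_\alpha$ is non-increasing in $r$, because $rJ_\alpha'(r)=r^{2-\alpha}\le J_\alpha(r)$. The second term is increasing. It therefore suffices to evaluate them at a point where they have the same order. With $\rho=T/\sqrt Q\ge1$, such points are $r=\rho$, $r=\rho\sqrt{1+\ln\rho}$ and $r=\rho^{2/\alpha}$, respectively. ∎

### B.3 Lower Bounds without Delay

We also need the known non-delayed rates (Auer et al., 2002; Bubeck et al., 2013), stated for non-negative losses.

**Lemma B.1.** Let $q=1/\min\{\alpha,2\}$. Every algorithm has regret at least $K^{1-q}T^q/20$ in some $\alpha$-admissible environment with i.i.d. losses and no delay.

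*Proof.* For $\alpha\ge2$, Auer et al. (2002, Theorem 5.1 and its proof) give regret $\sqrt{KT}/20$ with i.i.d. Bernoulli losses.

For $\alpha<2$, let $p=K/(4T)$. Consider a reference environment in which each loss independently equals $p^{-1/\alpha}$ with probability $p$ and is zero otherwise. Some arm $i$ is pulled at most $T/K$ times in expectation.

Now replace the losses of arm $i$ by zero. The two runs coincide unless a pull of $i$ in the reference run returns a nonzero loss, which has probability at most $pT/K=\frac14$. So in the new environment, arm $i$ is pulled at most $T/K+T/4\le3T/4$ times in expectation. The regret is at least $\frac T4p^{1-1/\alpha}\ge K^{1-q}T^q/8$. ∎

## C Technical Details for `Collateral-FTRL`

### C.1 Proof of Theorem 6.1

Inequality (5) holds because $z=1-x_a/m\le1$ and $\ell\ge0$ imply $\ell z-\frac c2z_+^2\le\min\{\ell,\ell^2/(2c)\}$.

The Tsallis term has infinite slope at the boundary, so $x_t$ lies in the relative interior of the simplex. Let $G_t$ be $F_t$ with its last sum replaced by
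$$\sum_{s\in P_t}\frac{c_{s,t}}2\Big(1-\frac{x_{A_s}}{m_{s,t}}\Big)_+^2.$$

**$G_t$ is convex.** It is a sum of one-variable functions that are continuous on $[0,1]$ and $C^1$ on $(0,1]$. Except at finitely many points $y$, the second derivative in coordinate $a$ is
$$\frac{\beta_t}y+\gamma_ty^{q-2}-\sum_{s\in P_t:\ A_s=a,\ m_{s,t}>y}\frac{c_{s,t}}{m_{s,t}^2}.$$
This is non-negative by (6), because $1/m_{s,t}\le1/y$ in the sum.

**$\min G_t=\min F_t$.** If $m_{s,t}\ne m_{s,t-1}$, then $x_{t,A_s}=m_{s,t}>m_{s,t-1}$. In that case both versions of the term of $s$ vanish to first order at $x_t$. So does the new term $s=t$. Hence $F_t$ and $G_t$ have the same value and gradient at $x_t$. The first-order condition at $x_t$ therefore holds for the convex function $G_t$, and $x_t$ minimizes it.

**Telescoping.** In passing from $G_t$ to $F_{t+1}$, the regularizer does not decrease and no collateral increases. Each arriving loss is covered by (5). So, pointwise,
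$$F_{t+1}\ge G_t-\sum_{s:\,s+d_s=t}\mathrm{cost}_s.$$
Here $F_{T+1}$ is defined with $\Psi_{T+1}=\Psi_T$ and no pending rounds. Since $\min F_1=0$, we get $F_{T+1}(\mathbf 1_i)\ge-\sum_s\mathrm{cost}_s$ for every arm $i$. Because $m_s\ge x_{s,A_s}$ and $\ell_s\ge0$, this implies
$$\sum_s\Big(\ell_s-\frac{\ell_s\mathbb 1[A_s=i]}{x_{s,i}}\Big)\le\Psi_T(\mathbf 1_i)+\sum_s\mathrm{cost}_s.$$
Given $\mathcal F_{s-1}$, the action $A_s$ is independent of the table. So the left side has expectation $\mathbb E\sum_s(\ell_s-l_{s,i})$. ∎

### C.2 The Weighted Backlog

Given weights $w_s\ge0$, define the *backlog* of the arm pulled in round $t$ by
$$k_t=\sum_{s\in P_t:\ A_s=A_t}\frac{w_s}{m_{s,t}}.$$
Since $m_{s,t}\ge x_{t,A_s}$,
$$x_{t,A_t}k_t\le\sum_{s\in P_t:\ A_s=A_t}w_s.\tag{10}$$
In every use below, $w_t$ and $k_t$ are determined by $\mathcal F_{t-1}$ and $A_t$. Admissibility and Jensen's inequality give
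$$\mathbb E[\ell_t^p\mid\mathcal F_{t-1},A_t]\le1\qquad(0<p\le\alpha).\tag{11}$$

**Lemma C.1.** Let $M\subseteq P_t$ be a non-empty set of pulls of one arm, all with positive weights, and let $W=\sum_{s\in M}w_s/m_{s,t}$. Then $k_{\max M}\ge W$. Moreover, every non-increasing $f:(0,\infty)\to[0,\infty)$ satisfies
$$\sum_{s\in M}\frac{w_sf(k_s)}{m_{s,t}}\le\int_0^Wf(k)\,dk.$$

*Proof.* For $s\in M$, let $W_s=\sum_{j\in M,\,j\le s}w_j/m_{j,t}$. Each such $j$ lies in $P_s$ and has $m_{j,s}\le m_{j,t}$, so $k_s\ge W_s$. This gives the first claim. Replacing $f(k_s)$ by the larger value $f(W_s)$ turns the sum into a right-endpoint Riemann sum, which is at most the integral. ∎

### C.3 Proof of Theorem 7.1

**Lower bound.** A non-delayed agent can simulate delays that are independent of the losses. So Lemma B.1 gives $\mathfrak R^*_K(\mu)\ge\sqrt{KT}/20$. Combine this with Theorem 4.2.

**Upper bound.** Fix a scale rule $\sigma$. Let $w_s=\sigma_s$ and $b_t=\max\{\sqrt{KT},S_1,\dots,S_t\}$, and set
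$$q=\tfrac12,\qquad\beta_t=b_t,\qquad\gamma_t=\frac{b_t}{\sqrt K\ln K},\qquad c_{s,t}=\frac{\sigma_s}{\ln K}\cdot\frac{b_s}{b_s+k_s}.$$

To check (6), apply Lemma C.1 to the index set of its sum, with $f(k)=b_t/(b_t+k)$. Here $b_s\le b_t$ and $W\le S_t/y\le b_t/y$. The left side of (6) is therefore at most
$$\frac{b_t}{\ln K}\ln\Big(1+\frac1y\Big)\le\frac{b_t}{\ln K}\Big(\ln K+\frac1{\sqrt{Ky}}\Big)=\beta_t+\gamma_ty^{-1/2}.$$
We used $1+1/y\le K(1+1/(Ky))$ and $\ln(1+z)\le\sqrt z$.

Summing (10) over the possible values of $A_t$ gives $\mathbb E[k_t\mid\mathcal F_{t-1}]\le S_t+K\sigma_t$. By (11),
$$\mathbb E[\mathrm{cost}_t\mid\mathcal F_{t-1}]\le\frac{\ln K}{\sigma_tb_t}\,(b_t+S_t+K\sigma_t)\le\ln K\Big(\frac2{\sigma_t}+\sqrt{\frac KT}\Big).$$
The regularizer terms in Theorem 6.1 sum to
$$b_T\Big(\ln K+\frac4{\ln K}\Big)\le10\ln K\cdot\big(\sqrt{KT}+\max_tS_t\big).$$
Add these bounds and take the infimum over $\sigma$. ∎

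### C.4 Proof of Theorem 8.1

The lower bound combines Theorem 5.1 with Lemma B.1. Every algorithm has regret at most $T$ by (11). It remains to achieve $5K^{1-q}T^q+8\Phi_\alpha(T,D\ln K)$.

Call a pull *lone* if no earlier pull of the same arm is pending when it is made, and *crowded* otherwise. Let $w_s=\mathbb 1[s\text{ is crowded}]$. We keep $\beta$ and $\gamma$ constant in time. In (6), the term $\gamma y^{q-1}$ will cover the lone pulls and $\beta$ will cover the crowded ones. We use the inequality
$$\min\{\ell,\ell^2/c\}\le\ell^pc^{1-p}\qquad(1\le p\le2,\ c>0).\tag{12}$$

**Lone pulls.** Give a lone pull $s$ the collateral $c_{s,t}=\gamma x_{s,A_s}^q$, where $\gamma=((1-q)T)^q$. Each arm has at most one lone pull pending at any time. That pull contributes at most $\gamma m_{s,t}^{q-1}\le\gamma y^{q-1}$ to (6).

By (11) and (12) with $p=1/q$, the expected cost of lone pulls in round $t$ is at most
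$$\gamma^{1-1/q}\,\mathbb E\sum_ax_{t,a}^q\le\gamma^{1-1/q}K^{1-q}.$$
These costs and the $\gamma$ term of Theorem 6.1 sum to at most
$$(1+1/q)(1-q)^{q-1}K^{1-q}T^q\le3e^{1/e}K^{1-q}T^q\le5K^{1-q}T^q.$$

**Total backlog of crowded pulls.** Let $n_{t,a}$ count the pulls of $a$ in $P_t\setminus\{t\}$, and let $\mathfrak d_t=\sum_an_{t,a}$. Then $\sum_t\mathfrak d_t=\sum_td_t$. By (10),
$$\mathbb E[w_tk_t\mid\mathcal F_{t-1}]\le\sum_{a:\ n_{t,a}\ge1}(n_{t,a}+1)\le2\mathfrak d_t,\qquad\text{so}\qquad\mathbb E\sum_tw_tk_t\le2D.\tag{13}$$

Let $r$ attain the minimum in $\Phi_\alpha(T,D\ln K)$, and put $h=T/(r\ln K)$. Write $V$ for $\beta\ln K$ plus the expected total cost of crowded pulls. We must show that $V\le8\Phi_\alpha(T,D\ln K)$.

**Crowded pulls, $\alpha\le2$.** Let $c_{s,t}=f(k_s)$, where
$$f(k)=\min\big\{r,(h/k)^{1/(\alpha-1)}\big\}\,\mathbb 1[k\le h].$$
The set $\{f>v\}$ has length $h$ for $0<v<1$ and length $hv^{1-\alpha}$ for $1\le v<r$. So $\int_0^\infty f=hJ_\alpha(r)$, and by Lemma C.1 we may take $\beta=hJ_\alpha(r)$.

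If $k_s\le h$, then (12) gives $\mathrm{cost}_s\le\ell_s^\alpha(r^{1-\alpha}+k_s/h)$. If $k_s>h$, then $\mathrm{cost}_s=\ell_s\le\ell_sk_s/h$. Using (11), (13) and $r^{2-\alpha}\le J_\alpha(r)$, we obtain
$$V\le\frac TrJ_\alpha(r)+Tr^{1-\alpha}+\frac{2D}h\le\frac{2T}rJ_\alpha(r)+\frac{2rD\ln K}T.\tag{14}$$
This derivation is valid for every $r\ge1$. For our $r$, it gives $V\le2\Phi_\alpha(T,D\ln K)$.

**Crowded pulls, $\alpha>2$.** Let $\eta=1-2/\alpha$. We now let the collateral shrink as the backlog grows:
$$\bar k_{s,t}=\max\big(\{k_s\}\cup\{k_j:s<j<t,\ A_j=A_s\}\big),\qquad c_{s,t}=h\,k_s^{\eta-1}\,\bar k_{s,t}^{-\eta}.$$
This is non-increasing in $t$, and for $t>s$ it is known at the start of round $t$.

To check (6), let $M$ be the set of crowded pulls of arm $a$ in $P_t\setminus\{t\}$. By Lemma C.1, $\bar k_{s,t}\ge k_{\max M}\ge W$ for all $s\in M$. So $M$ contributes at most
$$hW^{-\eta}\int_0^Wk^{\eta-1}\,dk=h/\eta.$$
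If round $t$ itself is crowded, it contributes $h/(k_tm_{t,t})\le h$. We may therefore take $\beta=2h/\eta$.

Write $\bar k_s=\bar k_{s,s+d_s}$. In a later backlog $k_j$ of the same arm, the pulls made up to round $s$ contribute at most $k_s$. Each later pull $i$ contributes at most $1/x_{i,A_i}$. Hence
$$\bar k_s\le k_s+\sum_{i>s}\frac{\mathbb 1[s\in P_i,\ A_i=A_s]}{x_{i,A_i}}.$$
Given $\mathcal F_{i-1}$, the $i$-th summand has mean $\mathbb 1[s\in P_i]$, so the sum has expectation $\mathbb Ed_s$. With (13),
$$\mathbb E\sum_sw_s\bar k_s\le3D.\tag{15}$$

Since $\alpha(1-\eta)=2$,
$$\mathrm{cost}_s\le\frac{(\ell_s^\alpha k_s)^{1-\eta}\,\bar k_s^{\eta}}h\le\frac{\ell_s^\alpha k_s+\bar k_s}h.$$
By (11), (13) and (15),
$$V\le\frac{2T}{r\eta}+\frac{5rD\ln K}T.\tag{16}$$

An $\alpha$-admissible environment is also 2-admissible. So the previous tuning with exponent 2 is available too, and it gives (14) with $J_2(r)=1+\ln r$ in place of $J_\alpha(r)$. Because $1-e^{-z}\ge\frac12\min\{z,1\}$ for $z\ge0$,
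$$J_\alpha(r)\ge1+\tfrac12\min\Big\{\ln r,\frac1{\alpha-2}\Big\}\ge\tfrac14\min\Big\{1+\ln r,\frac1\eta\Big\}.$$
The better of the two tunings therefore has $V\le8\Phi_\alpha(T,D\ln K)$. ∎

### C.5 Proofs of Corollaries 8.2 and 8.3

**Corollary 8.2.** Keep the notation of Appendix C.4, with $q=\frac12$. Take $\gamma_t=\sqrt t$, and give a lone pull $s$ the collateral $\gamma_s\sqrt{x_{s,A_s}}$. The lone costs and the $\gamma$ term sum to at most $\sum_t\sqrt{K/t}+4\sqrt{KT}\le6\sqrt{KT}$.

For crowded pulls, let $\mathfrak D_t=\sum_{s\le t}\mathfrak d_s$ and set
$$h_t=\sqrt{\frac{\mathfrak D_t}{\ln K\ln(e+\mathfrak D_t)}},\qquad f_t(k)=\frac{h_t\,\mathbb 1[k\le h_t]}{\max\{k,1\}},\qquad c_{s,t}=f_s(k_s),\qquad\beta_t=2h_t\ln(e+\mathfrak D_t).$$
The sequence $h_t$ is non-decreasing, so $f_s\le f_t$ for $s\le t$. Also $\int_0^\infty f_t\le h_t(1+(\ln h_t)_+)\le\beta_t$. Lemma C.1 then gives (6).

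A crowded pull has $k_t\ge1$. Its cost is thus at most $\ell_t^2k_t/h_t$ if $k_t\le h_t$, and at most $\ell_tk_t/h_t$ otherwise. Let $g(z)=z\ln(e+z)$. By (11) and (13), the crowded costs have expectation at most
$$\mathbb E\sum_{t:\ \mathfrak d_t>0}\frac{2\mathfrak d_t}{h_t}\le4\,\mathbb E\sqrt{g(\mathfrak D_T)\ln K},$$
where we used $\sum_t\mathfrak d_t/\sqrt{\mathfrak D_t}\le2\sqrt{\mathfrak D_T}$. The term $\beta_T\ln K$ equals $2\sqrt{g(\mathfrak D_T)\ln K}$.

Finally, $\sqrt g$ is increasing and concave. Indeed, with $L=\ln(e+z)$ and $v=z/(e+z)$, we have $2gg''=2Lv(2-v)\le(L+v)^2=(g')^2$. Jensen's inequality finishes the proof. ∎

**Corollary 8.3.** Treat lone pulls as in Appendix C.4. For crowded pulls, use the shrinking collateral with $\eta=1$ and $h=\sqrt{D/\ln K}$. The same check shows that (6) holds with $\beta=2h$, and now $\mathrm{cost}_s\le\ell_s^2\bar k_s/h$.

The variable $w_s\bar k_s\mathbb 1[A_s=a]$ is determined before the feedback of round $s$ arrives. Since the delay table is deterministic, this variable is a function of the agent's seed and $(l_j)_{j\ne s}$. It is therefore independent of $l_{s,a}$. By (15), the crowded costs have expectation at most $3D/h$. Hence $\mathfrak R_T\le5\sqrt{KT}+5\sqrt{D\ln K}$. ∎
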